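# A Short Proof of the Extended Convergence Domain of the Geman and Yang Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Allain, Idier, and Goussard enlarged the set of parameters for which the Geman and Yang (GY) half-quadratic algorithm converges, assuming a potential with a Lipschitz derivative and an invertible normal matrix. This paper gives a short, self-contained proof of their theorem on the whole enlarged set. The sum of two consecutive iterates is a preconditioned gradient of a strictly convex function, so descent follows from one tangent inequality and a difference of squares. Every accumulation point is then stationary, and the iterates converge if the criterion is coercive and either is strictly convex or has isolated stationary points. For a twice continuously differentiable potential, the same function gives a linear rate at a limit with a positive definite Hessian. One clause of the original statement, convergence to a local minimizer in the nonconvex case, is shown to be false and is corrected.**

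***Index Terms*—Asymptotic rate, convergence analysis, convexity, half-quadratic (HQ) iterations, image restoration, over-relaxation.**

## I. Introduction

REGULARIZED image estimates are commonly obtained by solving

$$x^\star\in\arg\min_{x\in\mathbb R^N}J(x) \tag{1}$$

for a criterion $J$ that combines a quadratic data term with an edge-preserving penalty. The half-quadratic (HQ) algorithms of Geman and Reynolds (GR) [1] and of Geman and Yang (GY) [2] reduce (1) to a sequence of linear systems. In the GY form, all these systems share one matrix. The user chooses a scale parameter $a$ and a stepsize $\theta$.

Let $1/\widehat a$ bound the curvature of the penalty function. The HQ construction leads to the conditions $0<\theta<2$ and $0<a<\widehat a$ [3]. The main theorem of Allain, Idier, and Goussard [4] is that convergence persists on the larger set

$$\Gamma_{\rm e}\triangleq\{(\theta,a):\ 0<\theta<2,\ \ 0<a<2\widehat a/\theta\}. \tag{2}$$

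This paper derives that theorem from one observation: the two upper bounds in (2) make the two parts of a single auxiliary function convex. Apart from continuity and compactness, the proof uses only the fact that a strictly convex function lies strictly above its tangents. It needs no stepsize rule, no lower bound on the size of the decrease, and no summation over the iterations.

As in [4], the criterion is

$$J(x)=x^tQx-2q^tx+\mu+\sum_{i=1}^I\phi(\delta_i),\qquad \delta_i\triangleq[V^tx-w]_i \tag{3}$$

where $Q\in\mathbb R^{N\times N}$ is symmetric and positive semidefinite, $V\in\mathbb R^{N\times I}$, and $\phi:\mathbb R\to\mathbb R$ is a $C^1$ potential. Two assumptions hold throughout, for some $\widehat a>0$:

$$Q+VV^t\ \text{is invertible} \tag{4a}$$

$$\phi'(u)-\phi'(v)\le (u-v)/\widehat a\quad\text{for all } u>v. \tag{4b}$$

Condition (4b) is one half of the Lipschitz condition imposed in [4]. The potential need not be convex.

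Section II defines the algorithms and reviews earlier arguments. Section III treats global convergence of the GY scheme, including the correction required in the nonconvex case. Section IV treats the asymptotic rate and its comparison with the GR rate. Section V concludes, and the proofs are collected in the Appendix.

## II. Studied Algorithms and Earlier Analyses

### A. Iterative Schemes

Both algorithms generate a sequence $\chi=\{x^{(k)}\}_{k\ge0}$ by iterating a map

$$x\mapsto x^+\triangleq x-\theta B^{-1}\nabla J(x),\qquad\theta>0. \tag{5}$$

The GY and GR schemes respectively use the normal matrices

$$B^a_{\rm GY}\triangleq2Q+\frac1aVV^t,\qquad B_{\rm GR}(x)\triangleq2Q+V\operatorname{diag}\left(\frac{\phi'(\delta_i)}{\delta_i}\right)V^t. \tag{6}$$

By (4a), $B^a_{\rm GY}$ is positive definite for every $a>0$. The GY map is therefore continuous, and its fixed points are the stationary points of $J$.

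The GR scheme appears here only in the comparison of rates. Its global convergence was known before [4] and is not revisited.

### B. Half-Quadratic and Armijo Frameworks

The HQ analysis regards (5) as block relaxation of an augmented criterion. Global and linear convergence were obtained in this setting for convex criteria, with $a$ not exceeding $\widehat a$ [3], [5]. Later work covers inexact HQ updates and continua of stationary points through the Kurdyka–Łojasiewicz inequality [6].

To reach $\Gamma_{\rm e}$, the proof in [4] shows that the search directions are gradient related. It then verifies Armijo's inequality with the descent lemma and interprets the constant stepsize as the outcome of backtracking. It concludes by citing a stationarity theorem and a capture theorem [7, Props. 1.2.1 and 1.2.5].

### C. Gradient Descent and Majorization

The shortest alternative known to us applies the usual analysis of gradient descent in the norm $\|d\|_B=(d^tBd)^{1/2}$, with $B=B^a_{\rm GY}$. See [8], [9] for recent accounts of such arguments. This route has five steps.

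1. The descent lemma gives a quadratic majorant of $J$ with curvature $B^{\widehat a}_{\rm GY}$.
2. This matrix is bounded by $LB$, where $L=\max\{1,a/\widehat a\}$.
3. Substituting (5) gives $J(x)-J(x^+)\ge(1/\theta-L/2)\|x^+-x\|_B^2$.
4. Summation shows that the steps, and hence the gradients, tend to zero.
5. Ostrowski's theorem on the connectedness of the accumulation set handles isolated stationary points.

Below, one tangent inequality replaces steps 1–3, and direct continuity arguments replace steps 4 and 5.

Several ingredients are borrowed. Subtracting a function from a quadratic to obtain convexity is the basis of [2]. It is also a known way to derive the descent lemma from a one-sided curvature bound [10], [11]. The inequality we use is closely related to the step doubling of de Leeuw and Heiser [12], and for quadratic $J$ it reduces to the classical condition for a P-regular matrix splitting [13]. The passage from strict descent to convergence by continuity follows Zangwill [14] and Meyer [15]. Rayleigh quotients are a standard tool for the rates of majorization algorithms [16].

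Our contribution is to take the quadratic from the iteration itself, rather than from the curvature bound, and to write the iteration in the symmetric form (8). This removes the intermediate estimates.

## III. Global Convergence

### A. Preliminary Results

Consider the GY scheme, and define

$$P\triangleq\frac1\theta B^a_{\rm GY},\qquad K(x)\triangleq x^tPx-J(x). \tag{7}$$

Iteration (5) states that $\nabla J(x)=P(x-x^+)$. Equivalently,

$$\nabla K(x)=P(x+x^+). \tag{8}$$

*Lemma 1:* If (4) holds and $(\theta,a)\in\Gamma_{\rm e}$, then $K$ is strictly convex.

*Proof:* See Appendix A. ∎

Under these hypotheses, let $x$ be nonstationary, so that $x^+\ne x$. The tangent inequality for $K$ and (8) give

$$K(x^+)-K(x)>(x^+-x)^tP(x^++x)=(x^+)^tPx^+-x^tPx. \tag{9}$$

By (7), this says exactly that $J(x^+)<J(x)$.

### B. Convergence of the GY Algorithm

*Theorem 1:* Assume (4), and let $(\theta,a)\in\Gamma_{\rm e}$. For every initial point, the GY sequence $\chi$ has the following properties.

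- (a) $J(x^{(k+1)})<J(x^{(k)})$ unless $x^{(k)}$ is stationary, and every accumulation point of $\chi$ is stationary.
- (b) If $J$ is coercive and strictly convex, then $\chi$ converges to the global minimizer $x^\star$.
- (c) If $J$ is coercive and its stationary points are isolated, then $\chi$ converges to one of them.
- (d) If the local minimizers of $J$ are isolated, then $\chi$ converges to a local minimizer if and only if it accumulates at one.

*Proof:* See Appendix B. ∎

The statement in [4, Props. 3, 6, and 7] asserts convergence to a local minimizer from every initial point, provided that $J$ is coercive and its local minimizers are isolated. The next example shows that this clause is false. Part (d) gives its conclusion in exactly the cases where that conclusion holds.

*Example 1:* Take $N=I=1$, $V=1$, and $Q=q=\mu=w=0$, so that $J=\phi$. Let

$$\phi'(u)=\frac{u^2(u+1)}{1+u^2}=u+1-\frac{u+1}{1+u^2}.$$

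Then $J$ is coercive, its only local minimizer is $-1$, and $|\phi''|\le3$. With $\widehat a=1/3$, the pair $(\theta,a)=(1,1/4)$ lies in $\Gamma_{\rm e}$. For $x>0$ we have $0<\phi'(x)\le3x$, and hence $0<x^+<x$. From every positive initial point, $\chi$ therefore decreases to the stationary point $0$, which is not a local minimizer.

### C. Armijo Inequality and Exactness of the Argument

Theorem 1 does not use the Armijo inequality of [4, Prop. 7]. That inequality nevertheless follows from Lemma 1, with the same range of constants. Moreover, strict convexity of $K$ is necessary if strict descent is required for all data.

*Proposition 1:* Assume (4), and consider the GY scheme.

- (a) If $(\theta,a)\in\Gamma_{\rm e}$ and $0<\omega<1-\frac\theta2\max\{1,a/\widehat a\}$, then $J(x^+)-J(x)\le\omega\,(x^+-x)^t\nabla J(x)$ for all $x$.
- (b) For any $\theta,a>0$, the function $K$ is strictly convex if and only if, for every $q\in\mathbb R^N$, we have $J(x^+)<J(x)$ at every nonstationary $x$.

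*Proof:* See Appendix C. ∎

## IV. Convergence Speed

### A. Asymptotic Rate of the GY Algorithm

In this section, $\phi$ is $C^2$ and $x^\infty$ is a stationary point. The quantities $\delta_i$, the matrix $B_{\rm GR}$, and the Hessian

$$H=2Q+V\operatorname{diag}(\phi''(\delta_i))V^t$$

are evaluated at $x^\infty$. The symbols $\succ$ and $\preceq$ refer to the usual order on symmetric matrices.

For $B\succ0$, the matrix $B^{-1}H$ is self-adjoint for the inner product defined by $B$. Its extreme eigenvalues are therefore

$$m=\min_{d\ne0}\frac{d^tHd}{d^tBd},\qquad M=\max_{d\ne0}\frac{d^tHd}{d^tBd}. \tag{10}$$

The asymptotic rate studied in [4] is the spectral radius

$$\sigma\triangleq\rho(\mathrm{Id}-\theta B^{-1}H)=\max\{1-\theta m,\ \theta M-1\}. \tag{11}$$

Subscripts and superscripts indicate the choice of $B$.

*Proposition 2:* Assume (4), let $\phi$ be $C^2$, and let $(\theta,a)\in\Gamma_{\rm e}$. Then $\sigma_{\rm GY}(\theta,a)<1$ if and only if $H\succ0$. If the GY sequence converges to $x^\infty$, then

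$$\limsup_{k\to\infty}\|x^{(k)}-x^\infty\|^{1/k}\le\sigma_{\rm GY}(\theta,a). \tag{12}$$

*Proof:* See Appendix D. ∎

The condition $H\succ0$ is used implicitly in the proof of [4, Prop. 10]. It does not follow from strict convexity of $J$: take $\phi'(u)=u^3/(1+u^2)$ in the setting of Example 1.

### B. Comparison With the GR Algorithm

The comparisons in [4, Prop. 11 and Cor. 1] follow directly from (10). At $u=0$, the ratio $\phi'(u)/u$ is understood as $\phi''(0)$.

*Proposition 3:* Assume (4) and $H\succ0$. Let $\phi$ be even and $C^2$, with $\phi(\sqrt{\cdot})$ concave on $\mathbb R^+$. Then $m^a_{\rm GY}$ and $M^a_{\rm GY}$ are nondecreasing in $a>0$, and

$$0<m^a_{\rm GY}\le m_{\rm GR},\qquad M^a_{\rm GY}\le M_{\rm GR}\le1\qquad\text{for }a\le\widehat a. \tag{13}$$

Now let $0<\theta<2$ and $0<a_1\le a_2\le\widehat a$. Then $\sigma_{\rm GR}(\theta)<1$. If $\theta\le1$ or $\operatorname{Ker}V^t\ne\{0\}$, then

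$$\sigma_{\rm GR}(\theta)\le\sigma_{\rm GY}(\theta,a_2)\le\sigma_{\rm GY}(\theta,a_1). \tag{14}$$

Each of these three rates decreases with $\theta$ on $(0,1]$.

*Proof:* See Appendix E. ∎

## V. Conclusion

In the GY scheme, $\nabla J$ determines the difference of two consecutive iterates, and $\nabla K$ determines their sum. Under (4), the inequalities defining $\Gamma_{\rm e}$ make $K$ strictly convex. Its tangent inequality gives descent, and in the $C^2$ case its Hessian gives the eigenvalue bound needed for the local rate. Theorem 1 rests only on Lemma 1, inequality (9), and the limit argument of Appendix B.

## Appendix

### A. Proof of Lemma 1

Put $g(u)\triangleq u^2/(\theta a)-\phi(u)$. From (3), (6), and (7),

$$K(x)=\left(\frac2\theta-1\right)x^tQx+\sum_{i=1}^Ig(\delta_i)+\text{an affine function of }x. \tag{15}$$

The coefficient $2/\theta-1$ is positive. Since $2/(\theta a)>1/\widehat a$, condition (4b) shows that $g'$ is strictly increasing. Hence all terms of (15) are convex. Along a line with direction $d\neq0$, at least one term is strictly convex, because (4a) gives $d^tQd>0$ or $V^td\ne0$.

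### B. Proof of Theorem 1

*Part (a):* Strict descent is (9). Since $J(x^{(k)})$ is monotone, $J$ has the same value at all accumulation points. If $z$ is one of them, then so is $z^+$, by continuity of (5). Thus $J(z^+)=J(z)$, and (9) forces $z$ to be stationary.

*Part (b):* Descent and coercivity make $\chi$ bounded. By (a), its only accumulation point is the unique stationary point $x^\star$.

*Parts (c) and (d):* Suppose that some closed ball $U$, centered at an accumulation point $z$, contains no other accumulation point. By compactness, the iterates lying in $U$ converge to $z$. Their successors converge to $z^+=z$, so from some index on, each iterate in $U$ has its successor in $U$. Hence $\chi$ eventually stays in $U$ and converges to $z$.

In case (c), $\chi$ is bounded, so it has an accumulation point. Such a ball exists by (a).

In case (d), let $z$ be both an accumulation point and a local minimizer. Choose an open ball around $z$ on which $J\ge J(z)$ and which contains no other local minimizer. Any accumulation point in this ball has the value $J(z)$, so it is a local minimizer and equals $z$. A smaller closed ball then serves as $U$. The converse implication is immediate.

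### C. Proof of Proposition 1

Write $d=x^+-x$. The difference of squares in (9) gives, for any $\theta,a>0$,

$$K(x^+)-K(x)-d^t\nabla K(x)=J(x)-J(x^+). \tag{16}$$

*Part (a):* The pair $(\theta/(1-\omega),a)$ lies in $\Gamma_{\rm e}$. Lemma 1, applied to this pair, shows that $K(x)-\omega x^tPx$ is convex. By its tangent inequality, the left side of (16) is at least $\omega d^tPd=-\omega d^t\nabla J(x)$.

*Part (b):* Strict convexity implies strict descent by (16). Conversely, let $x\ne y$. Choose $q$ so that $\nabla J(x)=P(x-y)$, that is, $x^+=y$. Strict descent and (16) give $K(y)-K(x)-(y-x)^t\nabla K(x)>0$. This expression does not depend on $q$. Its positivity for all $x\ne y$ is equivalent to strict convexity of $K$.

### D. Proof of Proposition 2

Differentiating (15) twice gives

$$2P-H=2\left(\frac2\theta-1\right)Q+V\operatorname{diag}(g''(\delta_i))V^t.$$

This matrix is positive definite by (4a), since $g''\ge2/(\theta a)-1/\widehat a>0$. Hence $\theta M<2$. By (11), $\sigma<1$ is then equivalent to $m>0$, that is, to $H\succ0$.

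Let $B=B^a_{\rm GY}$. The derivative of (5) at $x^\infty$ is $\mathrm{Id}-\theta B^{-1}H$. By self-adjointness, its operator norm for $\|\cdot\|_B$ is $\sigma$. If $x^{(k)}\to x^\infty$, it follows that

$$\|x^{(k+1)}-x^\infty\|_B\le(\sigma+o(1))\,\|x^{(k)}-x^\infty\|_B$$

which implies (12).

### E. Proof of Proposition 3

Concavity of $\phi(\sqrt\cdot)$ makes $\phi'(u)/u$ nonincreasing for $u>0$, so $\phi''(u)\le\phi'(u)/u$. Since $\phi'(0)=0$, (4b) gives $\phi'(u)/u\le1/\widehat a$. By evenness and continuity, both inequalities hold for all $u$. Therefore

$$0\prec H\preceq B_{\rm GR}\preceq B^a_{\rm GY}\qquad\text{for }a\le\widehat a.$$

Also, $B^a_{\rm GY}$ is nonincreasing in $a>0$. Substitution in (10) proves the monotonicity in $a$ and (13). Then (11) gives $\sigma_{\rm GR}(\theta)<1$.

Each of the three schemes in (14) satisfies $0<m\le M\le1$. If $\theta\le1$, then $\sigma=1-\theta m$, which decreases with $\theta$. If $V^td=0$ for some $d\ne0$, then $d^tBd=d^tHd$, so $M=1$ and $\sigma=\max\{1-\theta m,\theta-1\}$. In both cases $\sigma$ is nonincreasing in $m$, and (14) follows from $m^{a_1}_{\rm GY}\le m^{a_2}_{\rm GY}\le m_{\rm GR}$.
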